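# An iterated logarithm in the optimal Ziv-Lempel parsing of linearly recurrent sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the rabbit sequence and for the symbolic dynamics at the Feigenbaum point, Schürmann conjectured that the Ziv-Lempel (LZ78) entropy estimate decays like $\log N/\sqrt N$ with the length $N$ of the sequence. We ask how fast it can decay if the encoder may choose any parsing that the Ziv-Lempel decoder accepts. For every aperiodic linearly recurrent sequence we show that the least number of phrases is of order $\sqrt{N\log\log N}$, with a leading factor that is asymptotically at least 2. With the standard pointer code, the best possible estimate is therefore of order $\log N\sqrt{\log\log N/N}$, and no parsing reaches the conjectured rate. For the two sequences of the conjecture we determine the leading term exactly. Its coefficient oscillates, and at the Feigenbaum point its lower limit equals the general lower bound.

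## 1. Introduction

Every lossless code for a symbol sequence provides an estimate of the entropy, namely the number of bits that it spends per symbol. When the entropy vanishes, the estimate consists entirely of finite sample error. Its decay then measures how quickly the code discovers the order in the sequence.

Two standard test cases come from the onset of chaos: the rabbit sequence of the critical circle map, and the period doubling sequence of the logistic map at the Feigenbaum point. Schürmann [1] computed their parsings in the scheme of Lempel and Ziv [2], called LZ below, and found estimates of order $(\log N)^2/N$. For the later scheme of Ziv and Lempel [3], called ZL below, he conjectured the order

$$h_N\propto \frac{\log N}{\sqrt N}. \tag{1}$$

The rate (1) is that of a constant sequence, and no sequence does better. The conjecture thus asserts that, up to a constant factor, ZL coding handles these aperiodic structures as well as periodic ones.

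A failure of (1) could have two causes. The usual incremental rule might choose its phrases badly, or the code itself might be unable to express the sequence so briefly. We study the second question by minimizing over all parsings, with the whole sequence known in advance. It turns out that the exponent in (1) can be reached, but that a factor $\sqrt{\log\log N}$ is unavoidable. This holds for all aperiodic linearly recurrent sequences, including all aperiodic fixed points of primitive substitutions. The reason is that adding one long word to the dictionary costs about $\log\log N$ short phrases, which are needed to get back to a place where a long word can be used.

Section 2 defines the problem and Section 3 proves the general law. Sections 4 and 5 give the exact leading terms for the two dynamical systems. All logarithms are to base two, and throughout

$$\lambda=\log\log N .$$

## 2. Ziv-Lempel coding with free parsing

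Let $S=s_1s_2\ldots$ be a sequence over a finite alphabet. A *ZL parsing* of $s_1^N=s_1\ldots s_N$ is a factorization into phrases $w_1\ldots w_M$ such that each $w_i$ equals $w_js$ for some $j<i$ and some symbol $s$, where $w_0$ is the empty word. These are exactly the factorizations that the decoder can rebuild from a list of pairs $(j,s)$. Phrases may repeat. The set of distinct phrases is the *dictionary*, and it contains every nonempty prefix of each of its words. The incremental parsing of [3] always takes the longest admissible phrase.

Let $M_N$ be the least number of phrases in a ZL parsing of $s_1^N$. The standard code spends $\lceil\log i\rceil$ bits on the $i$th pointer and a fixed number of bits on each symbol. Hence the smallest entropy estimate available with this code is

$$h_N^*=\frac{M_N\log M_N+O(M_N)}{N}. \tag{2}$$

Since $|w_i|\le i$, one always has $M_N(M_N+1)/2\ge N$.

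Optimal parsing for this scheme has mainly been studied in the worst case. De Agostino and Storer [4] proved that the problem is NP-complete, and De Agostino and Silvestri [5] showed that the incremental rule loses at worst a factor of order $N^{1/4}$. Practical non-greedy rules were investigated in [6,7]. For substitution sequences, the growth of the LZ complexity was classified by Constantinescu and Ilie [8], and the smallest grammars of Fibonacci words were determined in [9]. We know of no earlier lower bound on $M_N$ for such sequences beyond the elementary one above. The scales $Y^{1-2^{-j}}$ used below are a familiar source of iterated logarithms elsewhere, for instance in bandit problems with few switches [10].

We say that a word $u$ *occurs at position* $n\ge0$ if $u=s_{n+1}\ldots s_{n+|u|}$, and then call it a *factor*. The sequence is *linearly recurrent* if there is an integer $K\ge 2$ such that, for all $n$, every factor of length $n$ is contained in every factor of length $Kn$. Fixed points of primitive substitutions have this property [11]. *Aperiodic* means not ultimately periodic.

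For a nonempty factor $u$ of an aperiodic linearly recurrent sequence, the following facts are standard (see [11]).

**(R1)** For every $n\ge0$, the word $u$ occurs at some position in $[n,n+K|u|]$.

**(R2)** Distinct occurrences of $u$ are at least $|u|/K$ apart.

**(R3)** For $n\ge|u|$, at most $2K^2n/|u|$ factors of length $n$ begin with $u$.

Indeed, (R1) follows from the definition. If (R2) failed, $u$ would have a period $p<|u|/K$ and would contain all factors of length $p$. There would be at most $p$ of them, so $S$ would be ultimately periodic by the Morse-Hedlund theorem. For (R3), note that all factors of length $n$ occur in $[0,Kn]$, and count the occurrences of $u$ there by (R2).

## 3. Parsing linearly recurrent sequences

Implied constants in this section depend only on $K$ and the size of the alphabet.

**Theorem 1.** (General scaling law)

Let $S$ be aperiodic and linearly recurrent. There is a constant $C$ such that, as $N\to\infty$,

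$$(2-o(1))\sqrt{N\lambda}\;\le\; M_N\;\le\; C\sqrt{N\lambda}. \tag{3}$$

**Proof.** We compare ZL parsings with factorizations over a fixed set of words. The *size* of a set of words is the number of their distinct nonempty prefixes.

***Lemma 1.*** (building a dictionary)

Let $S=v_1v_2\ldots$, where the $v_i$ are nonempty words from a set of size at most $t$, and suppose that $|v_1\ldots v_m|\ge N$. Put $\mu=\log\log t$. Then, for large $t$,

$$M_N\le m+t\mu+O(t\sqrt\mu\,). \tag{4}$$

***Proof.*** We first construct a small auxiliary set of words with which one can move quickly through $S$. Choose an integer $\beta$ with $t/\sqrt\mu\le2^\beta<2t/\sqrt\mu$. Let $e_i=2^i+i+1$, so that $e_{i+1}=2e_i-i$, and let $J$ be the least index with $e_J\ge\beta$. Then $J\le\mu+1$. Define

$$d_0=1,\qquad d_j=2^{\beta-e_{J-j}}\quad(1\le j\le J),\qquad d_{J+1}=d_J=2^{\beta-2}.$$

These integers are nondecreasing. For $0\le j<J$ we have $d_{j+1}^2/d_j\le2^{\beta-(J-j-1)}$, and so

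$$\sum_{j=0}^J \frac{d_{j+1}^2}{d_j}\le3\cdot2^\beta. \tag{5}$$

Call every position a $0$-position. For $j\ge1$, a $j$-position is one at which $s_1^{d_j}$ occurs. Let $D_j$ consist of the nonempty prefixes of the words of length $2Kd_{j+1}$ that occur at $j$-positions, and let $D=D_0\cup\dots\cup D_J$. By (R3) we have $|D_j|=O(d_{j+1}^2/d_j)$, so (5) gives $|D|=O(t/\sqrt\mu)$.

*Claim.* For $1\le\ell\le t$, every factor of length at most $K\ell$ is a product of at most $\mu+O(\sqrt\mu)$ words of $D$, each of length at most $\ell$.

If $\ell<2K$, single symbols suffice. Otherwise let $j\le J$ be the largest index with $2Kd_j\le\ell$, and start at an occurrence of the factor. By (R1), from an $i$-position with $i<j$ we can reach an $(i+1)$-position within distance $Kd_{i+1}\le\ell$. The word in between is empty or belongs to $D_i$. After at most $J$ words we are thus at a $j$-position.

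Now put $r=\min(\ell,2Kd_{j+1})\ge2Kd_j$. By (R1), every $j$-position is followed by another at a distance between $r/2$ and $r$, and the word in between belongs to $D_j$. We have $r=\ell$ if $j<J$, and $r\ge Kt/(2\sqrt\mu)$ if $j=J$. In either case $O(\sqrt\mu)$ such steps cover the distance $K\ell$. We stop at the end of the factor, shortening the last word if necessary. This proves the claim.

Let $E$ consist of $D$ and all nonempty prefixes of the $v_i$. We parse $S$ from the left so that the words of $E$ enter the dictionary, treating them in order of nondecreasing length. Suppose that the next word $v$ has length $\ell$. All shorter words of $E$ have already been phrases, so every word of $E$ of length at most $\ell$ is admissible. By (R1) and the claim, $\mu+O(\sqrt\mu)$ phrases take us to the next occurrence of $v$, and there we use $v$ as a phrase. In total this requires at most

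$$|E|\,(\mu+O(\sqrt\mu))\le t\mu+O(t\sqrt\mu)$$

phrases. At most $t$ single symbols then lead to a boundary of the factorization $v_1v_2\ldots$, which we follow from there on. Cutting this parsing after $N$ symbols gives (4). (End of proof Lemma 1)

Take $d=\lceil\sqrt{N/\lambda}\,\rceil$. By (R1) we can cut $S$ at occurrences of $s_1^d$ into words whose lengths lie between $d$ and $(K+1)d$. By (R3) these words form a set of size $O(d)$. Lemma 1 with $m=\lceil N/d\rceil$ gives the upper bound in (3).

For the lower bound we show that few long words of a dictionary can be closely followed by another one.

***Lemma 2.*** (counting)

Let $W$ be a set of at most $M$ factors which contains all nonempty prefixes of its words, and let $1\le r\le d$ be integers. Call $v\in W$ *$(r,d)$-exceptional* if $|v|\ge2d$ and there is a factor $vyw$ with $|y|<r$, $w\in W$ and $|w|\ge2d$. The number of such $v$ is at most

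$$40K^3\,\frac{rM^2}{d^2}. \tag{6}$$

***Proof.*** Let $z$ be the prefix of $w$ of length $d$. At least $d$ words of $W$ begin with $z$, so there are at most $M/d$ possibilities for $z$.

Write $v=ux$, where $|u|$ is a positive multiple of $d$ and $d\le|x|<2d$. The prefixes of $v$ of lengths $|u|+1,\dots,|u|+d$ belong to $W$. Each of them determines $u$ as its longest proper prefix of length divisible by $d$. Hence there are also at most $M/d$ possibilities for $u$.

The factor $uxyz$ is a prefix of a factor $ux'$ with $|x'|=4d$. By (R3), applied to the last $d$ symbols of $u$, there are at most $10K^2$ possibilities for $x'$ once $u$ is given. By (R2), the word $z$ occurs at most $3K+1\le4K$ times in $x'$. Each occurrence leaves at most $r$ possibilities for the end of $v$. The product of these five bounds is (6). (End of proof Lemma 2)

A *packing* of $s_1^N$ is a family of disjoint occurrences of nonempty words in $s_1^N$. We always write $m$ for the number of occurrences, $t$ for the size of the set of words, and $G$ for the number of symbols left uncovered. No word is longer than $t$, so

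$$mt\ge N-G. \tag{7}$$

***Lemma 3.*** (the cost of a dictionary)

There are packings of $s_1^N$ with

$$G=o(N),\qquad m+\lambda t\le(1+o(1))M_N. \tag{8}$$

***Proof.*** Take a ZL parsing with $M=M_N$ phrases, and let $W$ be its dictionary. Put $Y=M\lambda^3$, let $J$ be the largest integer with $Y^{2^{-J}}\ge\lambda^6$, and define new scales

$$d_j=\big\lceil Y^{1-2^{-j}}\big\rceil,\qquad 0\le j\le J.$$

Since $\sqrt N\le M\le N$, we have $J=(1+o(1))\lambda$. For large $N$ and $1\le j\le J$,

$$d_j\ge4d_{j-1},\qquad d_j^2\ge\tfrac12Yd_{j-1},\qquad d_J\le 2M/\lambda^3. \tag{9}$$

Call a word *long* if its length is at least $2d_J$. Let $t_0$ be the number of long words in $W$, and $m_0$ the number of long phrases counted with multiplicity. By (6) and (9), only $O(JM^2/Y)=O(M/\lambda^2)$ words are $(4d_{j-1},d_j)$-exceptional for some $1\le j\le J$.

For each remaining long word $v\in W$, choose one index $i$ with $w_i=v$. Then

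$$|w_{i+j}|<2d_j\qquad(1\le j\le J,\ i+j\le M).$$

This follows by induction on $j$. The word $y=w_{i+1}\ldots w_{i+j-1}$ has length at most $2(d_1+\dots+d_{j-1})<4d_{j-1}$, so $|w_{i+j}|\ge2d_j$ would make $v$ exceptional.

Thus each chosen phrase is followed by a run of $J$ phrases that are not long, unless the parsing ends first. The runs are disjoint, and at most one is incomplete. Therefore $M\ge m_0+J\,(t_0-1-O(M/\lambda^2))$, which gives

$$m_0+\lambda t_0\le(1+o(1))M. \tag{10}$$

Let the packing consist of the phrases of length at least $M/\lambda^2$. They are long, so $m\le m_0$. The upper bound in (3) gives $G\le M^2/\lambda^2=O(N/\lambda)$.

It remains to count the prefixes that are not long. Suppose that the words of the packing have $q$ distinct prefixes of length $2d_J$. Each of these begins at least $M/\lambda^2-2d_J$ long words of $W$, so $q\,(M/\lambda^2-2d_J)\le t_0$. By (9),

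$$t\le t_0+2d_Jq\le t_0\Big(1+\frac4{\lambda-4}\Big).$$

Together with (10) this proves (8). (End of proof Lemma 3)

By (7), the packings of Lemma 3 satisfy $m+\lambda t\ge2\sqrt{\lambda(N-G)}$, which gives the lower bound in (3). (End of proof Theorem 1)

For later use we note that (3), (7) and (8) imply

$$t=\Theta\big(\sqrt{N/\lambda}\,\big),\qquad m=\Theta\big(\sqrt{N\lambda}\,\big),\qquad G/t=o(m). \tag{11}$$

Since $\log M_N\sim\frac12\log N$, we can write (2) as

$$h_N^*=\kappa_N\,\log N\,\sqrt{\frac{\log\log N}{N}},\qquad \kappa_N\sim\frac{M_N}{2\sqrt{N\lambda}}. \tag{12}$$

Theorem 1 says that $\kappa_N$ is bounded and that $\liminf\kappa_N\ge1$.

## 4. Optimal parsing of the rabbit sequence

The rabbit sequence $10110101\ldots$ is the limit of the Fibonacci words

$$b_0=0,\qquad b_1=1,\qquad b_{r+1}=b_rb_{r-1}.$$

It is the aperiodic fixed point of the primitive substitution $1\to10$, $0\to1$, so Section 3 applies. We have $|b_r|=F_{r+1}$, where $F_1=F_2=1$ are the first Fibonacci numbers. With $\phi=(1+\sqrt5)/2$, recall that

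$$F_k+F_{k-1}/\phi=\phi^{k-1},\qquad F_k/\phi-F_{k-1}=(-1)^{k+1}\phi^{-k}. \tag{13}$$

We use the description of $S$ by a rotation [12,13]. One has $s_n=\lfloor(n+1)/\phi\rfloor-\lfloor n/\phi\rfloor$. The points $-j/\phi$, $1\le j\le\ell+1$, cut the circle $\mathbb R/\mathbb Z$ into half-open arcs. The same word of length $\ell$ occurs at $n$ and $n'$ exactly when $n/\phi$ and $n'/\phi$ lie in the same arc. By the three distance theorem, these arcs have length at most $\phi^{2-k}$ if $\ell+1\ge F_k$.

**Theorem 2.** (Rabbit sequence)

Let $\gamma=\phi^2/\sqrt5$, and let $T$ be the set of all numbers $F_k$ and $2F_k$, $k\ge1$. For the rabbit sequence,

$$M_N\sim\Psi(N):=\min_{\tau\in T}\Big(\lambda\tau+\frac{\gamma N}{\tau}\Big). \tag{14}$$

**Proof.** For large $k$ the elements of $T$ are ordered as $F_{k+1}<2F_k<F_{k+2}$, with successive ratios tending to $2/\phi$ and $\phi^2/2$. The expression minimized in (14) equals $\sqrt{\gamma N\lambda}\,(x+1/x)$, where $x=\tau/\sqrt{\gamma N/\lambda}$. So the minimizing $\tau$ is of order $\sqrt{N/\lambda}$, and

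$$\liminf\frac{\Psi(N)}{\sqrt{N\lambda}}=2\sqrt\gamma=2.164\ldots,\qquad \limsup\frac{\Psi(N)}{\sqrt{N\lambda}}=\frac{\phi^2+2}{20^{1/4}}=2.183\ldots \tag{15}$$

For the upper bound we give two factorizations. Replacing $1$ by $b_k$ and $0$ by $b_{k-1}$ leaves $S$ unchanged. Since $b_{k-1}$ is a prefix of $b_k$, these blocks form a set of size $F_{k+1}$. The first $n$ symbols of $S$ contain $n/\phi+O(1)$ ones, so by (13) we need $N/\phi^{k-1}+O(1)$ blocks to cover $s_1^N$.

Next take the blocks $b_{k-1},b_{k-2}$ and join them in pairs. As $00$ is not a factor, the possible pairs are $b_{k-1}b_{k-1}$, $b_{k-1}b_{k-2}$ and $b_{k-2}b_{k-1}$. The second is a prefix of the first. The third differs from the second only in its last two symbols, as one sees by induction from $b_{r+1}b_r=b_r(b_{r-1}b_r)$ and $b_rb_{r+1}=b_r(b_rb_{r-1})$. This set has size at most $2F_k+2$, and we need $N/(2\phi^{k-2})+O(1)$ pairs. Since

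$$\phi^{k-1}\sim F_{k+1}/\gamma,\qquad 2\phi^{k-2}\sim2F_k/\gamma, \tag{16}$$

Lemma 1 gives $M_N\le(1+o(1))\Psi(N)$.

For the lower bound we must show that no other set of words does better. Let $k\ge5$ and write $A=F_k$, $B=F_{k-1}$, so that $3A/5\le B\le A$.

***Lemma 4.*** (return times)

Fix a factor $u$ of length $A$. To each segment from one occurrence $n$ of $u$ to a later one $n+P$, one can assign a *type* $(p,q)$ of nonnegative integers such that

$$P=pA+qB,\qquad |p-\phi q|<\phi^2. \tag{17}$$

Types add when adjacent segments are joined. If the same word of length $A+B$ occurs at $n$ and $n+P$, then $|p-\phi q|<\phi$.

***Proof.*** Lift the arc of $u$ to a real interval $I$. For each occurrence $n$, let $n^*$ be the integer with $n/\phi-n^*\in I$. The vectors $(F_k,F_{k-1})$ and $(F_{k-1},F_{k-2})$ form a basis of $\mathbb Z^2$. Let $(p,q)$ be the coordinates in this basis of the difference of the two vectors $(n,n^*)$ belonging to the ends of the segment. This definition is additive and gives $P=pA+qB$.

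By (13), the corresponding points of $I$ are at distance $\phi^{-k}|p-\phi q|$. The bounds on the arc lengths give both inequalities. Finally, if one of $p,q$ were negative, the other would be positive, and then $|p-\phi q|\ge1+\phi=\phi^2$. (End of proof Lemma 4)

***Lemma 5.*** (packings)

Consider a packing whose longest word has length $L\ge5t/6$, and let $0<\delta\le B$. Suppose that either

(i) $t\le2A-\delta$ and $\rho=\phi^{k-1}$, or

(ii) $t\le2A+B-\delta$ and $\rho=2\phi^{k-2}$.

Then, with an absolute implied constant,

$$N\le\rho\,(m+G/\delta)+G+O(A). \tag{18}$$

***Proof.*** Put $e=t-L\le t/6$ and fix a longest word. Any word of the packing has at most $e$ prefixes that are not prefixes of this one. Call a word *major* if its length is at least $A+e$. All major words then begin with the same word $u$ of length $A$.

In case (i) we have $e\le A/3\le B/\phi$, and in case (ii) we have $e\le B$. By (13), $\rho=A+B/\phi$ in case (i), and $\rho=2B+2(A-B)/\phi\ge A+B$ in case (ii). In both cases the words that are not major are therefore shorter than $\rho$.

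Cut $s_1^N$ at the start of every major word, and call the segments between consecutive cuts *groups*. Consider a group of length $P$ and type $(p,q)$ which contains one major word, $j$ other words and $g$ uncovered symbols. With $j'=\max(j-1,0)$,

$$P-g\le L+j(A+e)\le t+jA+j'e. \tag{19}$$

*(i)* We claim that $p\le j+1+g/\delta$. Suppose that $p=j+1+x$ with $x\ge1$. By (17),

$$q>(j+2)/\phi-\phi>(j-1)/\phi,$$

and so $qB\ge j'e$. Now (19) gives $g\ge(1+x)A-t\ge x\delta$, as claimed.

Let $P$ and $(p,q)$ now refer to the union of all groups, and let it contain $m'$ words. Summation gives $p\le m'+G/\delta$. Since $q<p/\phi+\phi$, we obtain

$$P\le\rho\,(m'+G/\delta)+O(A). \tag{20}$$

*(ii)* Going from left to right, join each group of type $(1,2)$ that has not yet been joined to the group following it. Among the resulting segments, only the last can have type $(1,2)$. If a segment has length $P$ and contains $r$ words and $g$ uncovered symbols, then

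$$P-g\le t+(r-1)(A+B)\le(r+1)A+rB-\delta. \tag{21}$$

For a single group this follows from (19). For a joined pair, note that $|1-2\phi|>\phi$. By Lemma 4 the common prefix of its two major words is shorter than $A+B$, so their lengths add up to at most $t+A+B$. Each of the other $r-2$ words is shorter than $A+B$, which proves (21).

We claim that a segment of type $(p,q)\ne(1,2)$ satisfies $p+q\le2r+g/\delta$. Suppose that $p+q=2r+x$ with $x\ge1$. By (17), $q\ge3$ implies $p\ge q$, and $q=2$ implies $p\ge1$. If $p\le r$, then $q\ge r+1>p$, which leaves only the excluded type. Hence $p\ge r+1$, and

$$P=(p+q)B+p(A-B)\ge(r+1)A+(r+x-1)B.$$

By (21), $g\ge(x-1)B+\delta\ge x\delta$, as claimed.

For the union of all groups we get $p+q\le2m'+G/\delta+3$. By (17) we have $p<(p+q)/\phi+1$, so (13) gives $P\le(p+q)\phi^{k-2}+A$. Thus (20) holds again.

In both cases, at most one of the $m-m'$ words outside the groups is major, and its length is at most $t\le3A$. The others are shorter than $\rho$. Adding them and the uncovered symbols to (20) gives (18). If there are no groups, the same argument applies with $P=m'=0$. (End of proof Lemma 5)

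Now take the packings of Lemma 3, and let $L$ be the length of the longest word. If $L<5t/6$, then $mt\ge\frac65(N-G)$, so

$$m+\lambda t\ge\big(2\sqrt{6/5}-o(1)\big)\sqrt{N\lambda}.$$

Since $2\sqrt{6/5}=2.190\ldots$, this exceeds $\Psi(N)$ for large $N$, by (15).

If $L\ge5t/6$, fix $0<\varepsilon\le1/5$ and choose consecutive elements $\tau<\tau'$ of $T$ with $(1-\varepsilon)\tau<t\le(1-\varepsilon)\tau'$. For a suitable $k$, the pair $(\tau,\tau')$ is $(A+B,2A)$ or $(2A,2A+B)$. Apply the corresponding case of Lemma 5 with $\delta=\varepsilon\tau'\le B$. By (8), (11) and (16) it gives $m\ge(1-o(1))\gamma N/\tau$. Hence

$$m+\lambda t\ge(1-\varepsilon-o(1))\,\Psi(N).$$

As $\varepsilon$ is arbitrary, (8) yields the lower bound in (14). (End of proof Theorem 2)

Inserting (15) into (12), we find for the coefficient of the best entropy estimate

$$\liminf\kappa_N=\frac{\phi}{5^{1/4}}=1.082\ldots,\qquad \limsup\kappa_N=\frac{\phi^2+2}{2\cdot20^{1/4}}=1.091\ldots \tag{22}$$

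## 5. Optimal parsing at the Feigenbaum point

The Feigenbaum sequence $10111010\ldots$ is the limit of the words

$$a_0=1,\qquad a_1=10,\qquad a_{k+1}=a_ka_{k-1}a_{k-1}.$$

It is the aperiodic fixed point of the primitive substitution $1\to10$, $0\to11$. Thus $s_{2n-1}=1$ and $s_{2n}=1-s_n$. If $\nu(n)$ denotes the exponent of 2 in $n$, then $s_n=1$ exactly when $\nu(n)$ is even.

**Theorem 3.** (Feigenbaum sequence)

For the Feigenbaum sequence,

$$M_N\sim\Phi(N):=\min_{k\ge0}\Big(\lambda2^k+\frac N{2^k}\Big). \tag{23}$$

**Proof.** Cut $S$ into blocks of length $2^k$. They agree except in their last symbol, so they form a set of size $2^k+1$. Lemma 1, with the minimizing $k$, gives $M_N\le(1+o(1))\Phi(N)$.

For the lower bound, take the packings of Lemma 3. Let their words $v_1,\dots,v_m$ occur at $n_1<\dots<n_m$. Put $p_i=n_{i+1}-n_i$, and let $c_i$ be the length of the longest common prefix of $v_i$ and $v_{i+1}$. Counting prefixes gives

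$$|v_i|+|v_{i+1}|\le t+c_i. \tag{24}$$

***Lemma 6.*** (consecutive matches)

Let $Q=2^k$ with $k\ge3$, and let $i\le m-2$. If $p_i,p_{i+1}<2Q$ and $c_i>Q$, then $c_i<3Q/2$ and $c_{i+1}<Q/2$.

***Proof.*** For a shift $p$ with $\nu(p)=j$ we have

$$s_x\ne s_{x+p}\quad\text{whenever}\quad\nu(x)=j+1\ \text{ or }\ \nu(x+p)=j+1, \tag{25}$$

because the other of the two indices then has exponent $j$. These $x$ form two distinct residue classes modulo $2^{j+2}$, both consisting of multiples of $2^j$. So a match at shift $p$ is shorter than $3\cdot2^j$.

Put $R=Q/2$. Both $p_i$ and $p_{i+1}$ are at least $c_i$, so they lie strictly between $Q$ and $2Q$. If $\nu(p_i)\le k-2$, then $c_i<3Q/4$, contrary to the assumption. Hence $p_i=3R$ and $c_i<3R$.

By (25), $s_{y-3R}\ne s_y$ whenever $y\equiv R$ or $2R\pmod{4R}$. There is no such $y$ in $(n_{i+1},n_{i+1}+2R]$, so the residue of $n_{i+1}$ modulo $4R$ lies in $[2R,3R)$. Consequently the interval $(n_{i+1},n_{i+1}+R]$ contains an integer $x\equiv3R\pmod{4R}$.

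If $p_{i+1}=3R$, then $\nu(x+p_{i+1})=k$. If $\nu(p_{i+1})=k-2$, we use $\nu(x)=k-1$. In both cases (25) gives $c_{i+1}<R$. In the remaining case $\nu(p_{i+1})\le k-3$, and then $c_{i+1}<3Q/8$. (End of proof Lemma 6)

Fix $0<\varepsilon<1$ and choose $Q=2^k$ with $(1-\varepsilon)Q<t\le2(1-\varepsilon)Q$. If $p_i\ge2Q$, then $v_i$ is followed by at least $2\varepsilon Q$ uncovered symbols. By (11) this happens for only $o(m)$ indices.

Apart from $o(m)$ exceptions, Lemma 6 therefore pairs each index $i$ having $c_i>Q$ with the index $i+1$, in such a way that $c_i+c_{i+1}<2Q$. The pairs are disjoint because $c_{i+1}<Q$. Since always $c_i\le t\le2Q$, it follows that $\sum c_i\le(1+o(1))mQ$. Summing (24) gives

$$2(N-G)\le(m+1)t+\sum_i c_i\le(1+o(1))\,m\,(t+Q).$$

Write $\max(t,Q)=(1+\theta)Q$ with $0\le\theta\le1$. Then $2/(t+Q)\ge(1-\theta/2)/Q$ and $t\ge(1-\varepsilon)(1+\theta)Q$. Hence

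$$m+\lambda t\ge(1-\varepsilon-o(1))\Big[(1-\theta)\Big(\lambda Q+\frac NQ\Big)+\theta\Big(2\lambda Q+\frac N{2Q}\Big)\Big].$$

The bracket is at least $\Phi(N)$. As $\varepsilon$ is arbitrary, (8) yields the lower bound in (23). (End of proof Theorem 3)

As in (15), the ratio $\Phi(N)/\sqrt{N\lambda}$ has lower limit $2$ and upper limit $\sqrt2+1/\sqrt2$. For the coefficient in (12) we obtain

$$\liminf\kappa_N=1,\qquad\limsup\kappa_N=\frac3{2\sqrt2}=1.060\ldots \tag{26}$$

In particular, the constant 2 in Theorem 1 cannot be increased.

## 6. Conclusion

For every aperiodic linearly recurrent sequence, the best ZL estimate with the standard code is of order $\log N\sqrt{\log\log N/N}$. The conjectured rate (1) thus fails for the incremental parsing and for every replacement of it that keeps the decoder and the code. For the two dynamical systems, even the best parsing remains far behind the LZ rate $(\log N)^2/N$ of [1].

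Neither assumption of Theorem 1 can be dropped. A constant sequence has $M_N\sim\sqrt{2N}$, and so does the aperiodic sequence $(1)(10)(100)(1000)\ldots$

For the incremental parsing itself, our results give only a lower bound. They do not cover variants that build the dictionary from words other than the transmitted phrases, and (12) does not cover further compression of the pointers. Finally, the relative error in Lemma 1 decays only like $(\log\log N)^{-1/2}$, so the limits (22) and (26) should not be read as predictions for samples of practical length.
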